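# Adaptive restriction on arbitrary active sets: sharp worst-case rates and a uniformly convergent V-cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive restriction of MGProx, like the truncation in monotone multigrid, uses a zero–one mask to hide nondifferentiable coordinates from the coarse levels. We ask how slow the resulting V-cycle can be when the active set is known exactly but has arbitrary shape. For the Galerkin V-cycle on $N^d$ nodes, the worst contraction factor is $1-\Theta(\log^{-2}N)$ for $d=2$ and $1-\Theta(N^{-(d-2)/(d-1)})$ for $d\ge3$. In the plane, one active node rules out uniform convergence for every choice of coarse masks. We then replace the masks by weights in $[0,1]$, obtained by passing a Moreau envelope from each level to the next. The new V-cycle costs $O(N^d)$ operations and has a contraction bound depending only on $d$, for every active set and every nonnegative diagonal term. It gives a globally convergent multigrid proximal gradient method whose local rate is independent of the mesh and of the active set.

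## 1. Introduction

This paper concerns multigrid for problems of the form

$$\min_x\ F(x):=f(x)+\sum_i g_i(x_i),\tag{1.1}$$

where $i$ runs over a uniform grid with $N$ cells in each of $d\ge2$ directions. Let $E_0$ be the grid Laplacian, defined in Section 1.1.

**(Assumption)** The function $f$ is convex and $C^2$, with $\nabla^2f\preceq E_0$. Each $g_i$ is closed, proper and convex. It is $C^2$ on its domain except at finitely many *breakpoints*, which include the endpoints of the domain. At boundary nodes, $g_i$ is the indicator of $\{0\}$. There is a minimizer $x^*$ with $\nabla^2f(x^*)\succeq\mu E_0$, $\mu>0$.

The *active set* $K$ consists of the nodes where $x_i^*$ is a breakpoint. We call $x^*$ *nondegenerate* if $-\nabla_if(x^*)\in\operatorname{int}\partial g_i(x_i^*)$ for all $i\in K$. The elastic obstacle problem, in constrained or penalized form, satisfies the assumption after scaling, with $\mu=(1+\sigma^2)^{-3/2}$, where $\sigma$ is the largest slope of the discrete solution.

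**Masks remove the nonsmoothness.** The MGProx method of Ang, De Sterck and Vavasis [1] zeroes the columns of the restriction matrix at which the subdifferential is set-valued, and it does so on every level. Its linear convergence bound is that of proximal gradient descent, so it does not show what the coarse levels achieve.

**This work: the worst active set.** Suppose that $K$ has been identified. Do the masked coarse levels then give a mesh-independent rate, whatever $K$ is? We show that they do not, determine the exact order of the loss, and give a restriction without this loss.

### 1.1. Grids and notation

Let $N=2^L$, $h_\ell=2^\ell$ and $G_\ell=(h_\ell\mathbb Z/N\mathbb Z)^d$ for $0\le\ell\le L$. Level $0$ is the finest. The boundary $\Gamma$ is the set of nodes with a zero coordinate, so that imposing $u|_\Gamma=0$ gives the Dirichlet problem on a cube. Define

$$E_\ell(u)=\langle E_\ell u,u\rangle=h_\ell^{d-2}\sum_{x\in G_\ell}\sum_{s=1}^d\big(u(x+h_\ell e_s)-u(x)\big)^2,\qquad \omega_\ell=4d\,h_\ell^{d-2}.$$

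We write $a(u,v)=\langle E_0u,v\rangle$, $\|u\|^2=a(u,u)$, and $|u|$ for the Euclidean norm. Products of grid functions are pointwise. Constants in $\lesssim$ and $\simeq$ depend only on $d$.

Let $P_\ell$ be multilinear interpolation from $G_{\ell+1}$ to $G_\ell$, and let $\lambda_{\ell,i}$ be the hat function of $i\in G_\ell$. Then

$$0\preceq E_\ell\preceq\omega_\ell I,\qquad P_\ell1=1,\qquad P_\ell^\top1=2^d1,\qquad P_\ell^\top E_\ell P_\ell\preceq E_{\ell+1}.\tag{1.2}$$

The last relation follows from Jensen's inequality, because each fine difference of $P_\ell u$ is half an average of coarse differences.

We use the standard discrete inequalities on a cube $\Omega$ of fine nodes with side $\simeq h$. Let $\bar u$ be the mean of $u$ on $\Omega$, and $E_\Omega(u)$ its energy on the edges in $\Omega$. Poincaré's inequality is $\sum_\Omega(u-\bar u)^2\lesssim h^2E_\Omega(u)$. Friedrichs' inequality allows $\bar u$ to be replaced by $0$ if $u$ vanishes on a face. The Sobolev inequalities (see [2] for $d=2$) are

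$$\|u-\bar u\|_{\ell^{2d/(d-2)}(\Omega)}^2\lesssim E_\Omega(u)\quad(d\ge3),\qquad \max_\Omega|u-\bar u|^2\lesssim\log(2h)\,E_\Omega(u)\quad(d=2).\tag{1.3}$$

### 1.2. The masked V-cycle

Take $f(x)=\frac12\|x\|^2-\langle b,x\rangle$ and piecewise linear $g_i$. Once the active set is known, it remains to minimize a quadratic with Hessian $E_0$ over

$$X_0=\{u:u|_K=0\},\qquad \Gamma\subseteq K\ne G_0.$$

Every such $K$ occurs at a nondegenerate solution: take $x^*=1-1_K$, $b=E_0x^*-1_K$ and $g_i(t)=2\max\{-t,0\}$ off $\Gamma$.

A family of *masks* consists of diagonal zero–one matrices $D_\ell$, $\ell<L$, that vanish on $\Gamma$, with $D_0$ vanishing exactly on $K$. The search directions are

$$\phi_{\ell,i}=D_0P_0D_1\cdots P_{\ell-1}D_\ell e_i .$$

Their spans $X_\ell=\operatorname{span}_i\phi_{\ell,i}$ are nested. We put $X_L=\{0\}$.

> **Algorithm 1: masked V-cycle**
>
> (i) List the nonzero $\phi_{\ell,i}$ by increasing level, in any order within a level.
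>
> (ii) Minimize the quadratic exactly along each direction in turn.
>
> (iii) Repeat (ii) in the reverse order.

Let $\rho$ be the energy norm of its error propagator. The propagator is self-adjoint, so $\rho$ is also its spectral radius.

The masks are *minimal* if $D_\ell$ vanishes only on $\Gamma$ for $\ell\ge1$. In that case $\phi_{\ell,i}=D_0\lambda_{\ell,i}$ for $i\notin\Gamma$, which is the truncated basis of [3].

**Remark 1.1 (relation to MGProx).** Suppose that the kinks are at zero and that $x^*\ge0$ vanishes exactly on $K$. The restriction of $x^*$ to node $i$ of level $\ell$ is a positive multiple of $\langle\phi_{\ell,i},x^*\rangle$, so it is at a kink only if $\phi_{\ell,i}=0$. The masking rule of [1], evaluated at these restrictions, therefore gives the same directions as minimal masks. Algorithm 1 combines those directions with Galerkin coarse objectives and Gauss–Seidel smoothing. Our lower bounds concern this cycle and do not cover arbitrary coarse objectives.

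### 1.3. Contributions

1. We determine the worst value of $(1-\rho)^{-1}$ for minimal masks, up to constants, in every dimension (Theorem 2.1). In three dimensions it is $\sqrt N$.
2. We show that in the plane no choice of masks makes Algorithm 1 uniformly convergent (Theorem 2.2).
3. We introduce *soft restriction* and prove uniform convergence of its V-cycle for $E_0+\operatorname{diag}V$, where $V\not\equiv0$ takes arbitrary values in $[0,\infty]$ (Theorem 3.2).
4. We obtain a method for (1.1) with local rate $1-c\mu$ at every nondegenerate solution, with $c=c(d)>0$ (Theorem 4.1).

### 1.4. Literature review

#### 1.4.1. Multigrid with active sets

Truncated bases are used in Kornhuber's monotone multigrid [3] and in truncated nonsmooth Newton multigrid [4, 5]. The closest analysis is that of Kornhuber and Yserentant [6] for domains not resolved by the coarse grids. It gives polylogarithmic bounds in the plane, and stronger bounds under conditions on the complement of the domain. We do not claim novelty for the planar upper bound in Theorem 2.1, which is of that type.

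Badea [7] bounded the global rate of standard monotone multigrid, and Park [8] recently obtained sharp mesh-dependent bounds. Those results concern corrections along the standard nodal basis.

#### 1.4.2. Robust linear solvers

Complicated boundaries can be treated by composite finite elements [9], and piecewise constant reaction coefficients are analyzed in [10]. Napov and Notay [11] guarantee a rate for a class of M-matrices, using a cycle with several recursive calls per level. We know of no earlier V-cycle with fixed stencils that is proved uniform over all Dirichlet sets and all nonnegative diagonal terms.

#### 1.4.3. Ideas we use

Lemma 2.3 is a standard subspace correction argument related to the Xu–Zikatanov identity [12]. Our example for $d\ge3$ uses the critical hole size of Cioranescu and Murat [13]. Algorithm 2 has the additive form of BPX [14], with a smoothed prolongation as in [15]. Eliminating a variable through a Moreau envelope appears in the constrained graph solver of Chen, Peng and Wang [16]. Our proof also uses a discrete Hardy inequality, which is related to the capacitary Hardy inequality of [17] and is proved here directly.

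### 1.5. Organization

Section 2 analyzes masks, and Section 3 introduces soft restriction. Section 4 returns to (1.1), and Section 5 concludes. Two longer proofs are in the appendix.

## 2. The worst active set for adaptive restriction

**Theorem 2.1 (sharp worst-case rate).** For Algorithm 1 with minimal masks,

$$\max_K\frac1{1-\rho}\simeq\begin{cases}\log^2N,&d=2,\\ N^{(d-2)/(d-1)},&d\ge3.\end{cases}$$

**Theorem 2.2 (coarse masks cannot restore uniformity).** Let $d=2$, $z=(N/2,N/2)$ and $K=\Gamma\cup\{z\}$, with $N\ge4$. For every family of masks, $1-\rho\lesssim1/\log N$.

The intuition is as follows. A truncated hat function pays energy on every edge between an active node and a free node. A general fine function can vanish on $K$ at the cost of the capacity of $K$, which may be much smaller.

### 2.1. Two criteria

**Lemma 2.3.** The following hold for any masks.

(a) Suppose that every $u\in X_0$ has a decomposition $u=\sum_{\ell,i}t_\ell(i)\phi_{\ell,i}$ with

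$$\sum_\ell\Big(\sum_it_\ell(i)^2\|\phi_{\ell,i}\|^2+\|w_{\ell+1}\|^2\Big)\le\Lambda\|u\|^2,$$

where $w_\ell$ is the sum of the terms of level at least $\ell$. Then $(1-\rho)^{-1}\lesssim\Lambda$.

(b) For all $J\le L$, $b\in\mathbb R^{G_0}$ and $0\ne v\in X_0$,

$$(1-\rho)\frac{\langle b,v\rangle^2}{\|v\|^2}\le4\Sigma,\qquad \Sigma:=\sum_{\ell<J}\ \sum_{i:\,\phi_{\ell,i}\ne0}\frac{\langle b,\phi_{\ell,i}\rangle^2}{\|\phi_{\ell,i}\|^2}+\sup_{w\in X_J,\ \|w\|\le1}\langle b,w\rangle^2 .$$

The double sum is $\lesssim h_J^2|b|^2$.

*Proof.* Number the directions as in step (i), and let $\Pi_j$ be the $a$-orthogonal projection onto the $j$th. Step (ii) maps the error $u^0=u$ through $u^j=u^{j-1}-c_j$, with $c_j=\Pi_ju^{j-1}$. It lowers $\|u\|^2$ by $\Delta(u)=\sum_j\|c_j\|^2$. Step (iii) is the adjoint of step (ii), so $1-\rho=\min_{u\ne0}\Delta(u)/\|u\|^2$.

(a) Write the decomposition as $u=\sum_jv_j$. Since $a(u^j,v_j)=0$,

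$$\|u\|^2=\sum_ja\Big(c_j,\sum_{j'\ge j}v_{j'}\Big)\le\Delta(u)^{1/2}\Big(\sum_j\Big\|\Pi_j\sum_{j'\ge j}v_{j'}\Big\|^2\Big)^{1/2}.$$

The quantity $\|\Pi_jw\|^2$ is at most the energy of $w$ on the edges where the $j$th direction varies. At most $2^d$ directions of one level vary on a given edge. Splitting each inner sum into its terms on the level $\ell$ of $j$ and $w_{\ell+1}$, we bound the sum of squares by $C\Lambda\|u\|^2$.

(b) Let $u\in X_0$ satisfy $a(u,\cdot)=\langle b,\cdot\rangle$ on $X_0$. Then $\|u\|^2\ge\langle b,v\rangle^2/\|v\|^2$. Replace all steps on levels $\ge J$ by one exact minimization over $X_J$, and call the resulting corrections $c_j$ again. The new decrease $\Delta'=\sum_j\|c_j\|^2$ is at least $\Delta(u)$. With $c=\sum_jc_j$,

$$\Delta'=2\langle b,c\rangle-\|c\|^2\le2\sqrt{\Sigma\Delta'}.$$

Hence $\Delta(u)\le4\Sigma$. The last claim follows from Friedrichs' inequality $|\phi_{\ell,i}|\lesssim h_\ell\|\phi_{\ell,i}\|$ and the bounded overlap of the supports on each level. ∎

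### 2.2. The upper bound in Theorem 2.1

Fix $u\in X_0$ and $J<L$. For $i\in G_\ell$, let $\Omega_{\ell,i}=\{x\in G_0:|x-i|_\infty<h_\ell\}$. Let $\bar u_\ell(i)$ be the mean of $u$ on this cube, and $n_{\ell,i}$ the number of active nodes in it. Put

$$\gamma_\ell=h_\ell^{2(d-2)/d}\quad(d\ge3),\qquad\gamma_\ell=\ell+1\quad(d=2).$$

For $d\ge3$, (1.3) gives $n_{\ell,i}^{1-2/d}\bar u_\ell(i)^2\lesssim E_{\Omega_{\ell,i}}(u)$, and $\min\{n,h_\ell^{d-2}\}\le\gamma_\ell n^{1-2/d}$. Using the second inequality of (1.3) for $d=2$, we obtain in all dimensions

$$\sum_i\min\{n_{\ell,i},h_\ell^{d-2}\}\,\bar u_\ell(i)^2\lesssim\gamma_\ell\|u\|^2.\tag{2.1}$$

Poincaré's inequality on cubes of side $\simeq h_\ell$ gives

$$E_\ell(\bar u_\ell)\lesssim\|u\|^2\quad(\ell\le J),\qquad \omega_\ell|\bar u_\ell-P_\ell\bar u_{\ell+1}|^2\lesssim\|u\|^2\quad(\ell<J).\tag{2.2}$$

**The decomposition.** Call $i\in G_\ell$ *light* if $n_{\ell,i}<h_\ell^{d-2}$. For $\ell\le J$, let $u_\ell$ equal $\bar u_\ell$ at light nodes and $0$ elsewhere. Set $u_{J+1}=0$ and $t_\ell=u_\ell-P_\ell u_{\ell+1}$. No node of $\Gamma$ is light, and $u_0=u$. Therefore

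$$u=\sum_{\ell\le J}\sum_it_\ell(i)\phi_{\ell,i},\qquad w_\ell=D_0\sum_iu_\ell(i)\lambda_{\ell,i}.$$

By (2.1),

$$\omega_\ell|u_\ell-\bar u_\ell|^2+\sum_in_{\ell,i}u_\ell(i)^2\lesssim\gamma_\ell\|u\|^2.\tag{2.3}$$

**The tails.** Every grid function satisfies $\|D_0w\|^2\le2\|w\|^2+8d\sum_Kw^2$. Jensen's inequality, (2.2) and (2.3) then give

$$\|w_\ell\|^2\lesssim E_\ell(u_\ell)+\sum_in_{\ell,i}u_\ell(i)^2\lesssim\gamma_\ell\|u\|^2.$$

**The individual terms.** In the same way, $\|\phi_{\ell,i}\|^2\lesssim\omega_\ell+n_{\ell,i}$. If $t_\ell(i)\ne0$, then either $i$ is light or it interpolates from a light node $i'\in G_{\ell+1}$. In the second case $\Omega_{\ell,i}\subseteq\Omega_{\ell+1,i'}$. In both cases $n_{\ell,i}\lesssim\omega_\ell$, so

$$\sum_it_\ell(i)^2\|\phi_{\ell,i}\|^2\lesssim\omega_\ell|t_\ell|^2.$$

For $\ell<J$ this is $\lesssim\gamma_\ell\|u\|^2$ by (2.2) and (2.3). For $\ell=J$ it is $\lesssim h_J^{-2}|u|^2\lesssim(N/h_J)^2\|u\|^2$, because $u|_\Gamma=0$.

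Lemma 2.3(a) now yields

$$(1-\rho)^{-1}\lesssim\sum_{\ell\le J}\gamma_\ell+(N/h_J)^2.$$

For $d=2$, take $J=L-1$. For $d\ge3$, take $J=\lfloor dL/(2d-2)\rfloor$, which makes both terms $\simeq N^{(d-2)/(d-1)}$. ∎

### 2.3. The lower bound in Theorem 2.1

Since $1-\rho\le1$, we may assume that $N$ is large.

**Dimension $d\ge3$.** Take $J=\lfloor dL/(2d-2)\rfloor$, $H=h_J$ and $r=\lceil H^{(d-2)/d}\rceil$. Then $2\le r\le H/8$ and

$$r^d\simeq H^{d-2},\qquad r^{d-2}H^{-d}\simeq N^{-2}.$$

Let $\delta(x)=\operatorname{dist}_\infty(x,G_J)$ and

$$K=\Gamma\cup\{x\in G_1:\delta(x)\le r\}.$$

We apply Lemma 2.3(b) with $b\equiv1$ and

$$v(x)=\min\{1,(\delta(x)/r-1)_+\}\prod_s|\sin(\pi x_s/N)|.$$

This function vanishes on $K$. Since $r/H\to0$, we have $\langle b,v\rangle\gtrsim N^d$. Also

$$\|v\|^2\lesssim N^{d-2}+(N/H)^dr^{d-2}\lesssim N^{d-2}.$$

Now let $w\in X_J$. Then $w=D_0U$, where $U$ is multilinear on each cell $Q$ of side $H$. There are two contributions to the energy of $w$ in $Q$.

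- The concentric cube of side $H/2$ contains no active node. By equivalence of norms on multilinear polynomials, it contributes $\gtrsim H^{d-2}(\max_QU-\min_QU)^2$.
- The interior of $Q$ contains $\gtrsim r^d$ active nodes $x$, each with a free neighbor $x+e_1$. These edges contribute $\gtrsim H^{d-2}\min_QU^2$.

Together they give $\gtrsim H^{d-2}\max_QU^2$. Summing over the cells, $|w|^2\lesssim H^2\|w\|^2$. Hence $\Sigma\lesssim H^2N^d$, and

$$1-\rho\lesssim H^2/N^2\simeq N^{-(d-2)/(d-1)}.$$

**Dimension $d=2$.** Let $z=(N/2,N/2)$. For $1\le r\le L^2$, define $v_r(z)=0$ and

$$v_r(x)=\Big(\min\Big\{\log\frac{|x-z|_\infty}r,\ \log\frac N{2|x-z|_\infty}\Big\}\Big)_+ .$$

This function vanishes on $\Gamma$ and within distance $r$ of $z$. It satisfies

$$\|v_r\|^2\lesssim L,\qquad v_r(x)\gtrsim L\quad\text{for }N^{1/3}\le|x-z|_\infty\le N^{2/3}.\tag{2.4}$$

Take $r=L^2$, $K=\Gamma\cup\{z+te_1:|t|\le r\}$ and $J=L$. Let $b(x)=|x-z|_\infty^{-2}$ for $|x-z|_\infty\ge2r$, and $b(x)=0$ otherwise. Then $\langle b,v_r\rangle\gtrsim L^2$. We check that each level contributes $O(1)$ to $\Sigma$.

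- Let $i\ne z$ and $\phi_{\ell,i}\ne0$. Truncation affects at most one grid line of the hat, so $\|\phi_{\ell,i}\|\gtrsim|\phi_{\ell,i}|/h_\ell\gtrsim1$. Also $\langle b,\phi_{\ell,i}\rangle\lesssim h_\ell^2/|i-z|_\infty^2$. For the neighbors of $z$, this uses $\lambda_{\ell,i}(x)\le|x-z|_\infty/h_\ell$. The squares of these bounds have a bounded sum.
- Let $i=z$. Then $\langle b,\phi_{\ell,z}\rangle=0$ unless $h_\ell>2r$. In that case the edges leaving the slit give $\|\phi_{\ell,z}\|^2\gtrsim r=L^2$, while $\langle b,\phi_{\ell,z}\rangle\lesssim L$.

Thus $\Sigma\lesssim L$, and Lemma 2.3(b) gives $(1-\rho)L^3\lesssim L$. ∎

**Remark 2.4 (solid contact regions).** Polynomial deterioration does not require scattered active nodes. For $d=3$, take $K=\Gamma\cup\{x\in G_0:\delta(x)\le r\}$ with $H\simeq N^{4/5}$ and $r\simeq N^{2/5}$. Each cell has $\gtrsim r^2\simeq H$ edges leaving these solid cubes, and the same proof gives $1-\rho\lesssim N^{-2/5}$.

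### 2.4. Arbitrary masks

A planar grid function can rise from $0$ to $1$ with small energy by growing logarithmically. Masks cannot produce such a profile.

**Lemma 2.5 (rigidity of masked functions).** Let $d=2$ and $J<L$, and let the masks be arbitrary. If a closed level-$J$ cell $Q_0$ contains an active node, then $\max_{Q_0}|w|\lesssim\|w\|$ for all $w\in X_J$.

The proof is in Section 6.1.

*Proof of Theorem 2.2.* Again assume that $N$ is large. Let $J=\lfloor L/2\rfloor$ and $H=h_J$. Let $b$ be the uniform probability vector on the nodes of $z+[H/2,H]^2$. Then $H^2|b|^2\lesssim1$. Lemma 2.5 with $Q_0=z+[0,H]^2$ bounds the supremum in $\Sigma$, so $\Sigma\lesssim1$. By (2.4), $\langle b,v_1\rangle^2/\|v_1\|^2\gtrsim L$. Apply Lemma 2.3(b). ∎

## 3. A V-cycle with soft restriction

### 3.1. Soft restriction

Let $V_0:G_0\to[0,\infty]$ be any function that is not identically zero, and let $A=E_0+\operatorname{diag}V_0$. An infinite value marks an active node. When such values occur, $A^{-1}$ denotes the inverse of the block on the remaining nodes, extended by zero.

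The scalar function $\frac12Vt^2$ has, for stepsize $1/\omega$, the proximal map $t\mapsto\frac{\omega}{\omega+V}t$ and the Moreau envelope $\frac12\frac{\omega V}{\omega+V}t^2$. For $V\in\{0,\infty\}$, the derivative of the proximal map is exactly the mask. We use this derivative as a weight and pass the envelope to the next level.

**Definition 3.1 (soft restriction).** For $\ell<L$, let $S_\ell=I-E_\ell/\omega_\ell$, $T_\ell=S_\ell P_\ell$, and

$$W_\ell=\frac{\omega_\ell}{\omega_\ell+V_\ell},\qquad m_\ell=1-W_\ell,\qquad V_{\ell+1}=T_\ell^\top(\omega_\ell m_\ell).\tag{3.1}$$

Viewing $W_\ell$ as a diagonal matrix, the soft restriction is $T_\ell^\top W_\ell$. The prolongation is its transpose.

The matrix $T_\ell$ is nonnegative, with row sums $1$ and column sums $2^d$. In particular, the scalar $V_L$ is positive and finite.

> **Algorithm 2: soft V-cycle, computing $B_\ell b$**
>
> (i) If $\ell=L$, return $b/V_L$.
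>
> (ii) Compute $y=B_{\ell+1}(T_\ell^\top W_\ell b)$.
>
> (iii) Return $W_\ell(b/\omega_\ell+T_\ell y)$.

All stencils have fixed size, and there is one recursive call per level. The setup (3.1) and the cycle therefore cost $O(N^d)$ operations.

### 3.2. Uniform convergence

**Theorem 3.2.** There is $c=c(d)\in(0,\frac12]$ such that, for all $N$ and $V_0$,

$$c\,A^{-1}\preceq B_0\preceq A^{-1}.$$

Hence the iteration $x\mapsto x+B_0(b-Ax)$ on the free nodes contracts the error in the $A$-norm by a factor of at most $1-c$.

We may assume that $V_0$ is finite, because $B_0$ and $A^{-1}$ converge when entries of $V_0$ tend to infinity. The proof uses three lemmas.

- Lemma 3.3 expresses $B_0^{-1}$ through a multilevel energy $\Psi$ and gives a Hardy inequality.
- Lemma 3.4 bounds $\Psi$ by the fine energy plus weighted gradient terms.
- Lemma 3.5 allows us to absorb those terms.

For functions $u_\ell$ on $G_\ell$, put $p_\ell=T_\ell u_{\ell+1}$, $Y_\ell=\omega_\ell|m_\ell u_\ell|^2$ and

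$$\Psi=\sum_{\ell<L}\big\langle\omega_\ell+V_\ell,\,(u_\ell-W_\ell p_\ell)^2\big\rangle+V_Lu_L^2 .$$

**Lemma 3.3 (multilevel identity).** We have $\langle B_0^{-1}u_0,u_0\rangle=\min_{u_1,\dots,u_L}\Psi$. For all $u_0,\dots,u_L$,

$$\Psi=\langle V_0,u_0^2\rangle+\sum_{\ell<L}\omega_\ell|u_\ell-p_\ell|^2+\sum_{\ell<L}\omega_\ell\big\langle m_\ell,\,T_\ell(u_{\ell+1}^2)-p_\ell^2\big\rangle.\tag{3.2}$$

Every term on the right is nonnegative, and

$$\sum_{\ell<L}Y_\ell\le4\Psi.\tag{3.3}$$

*Proof.* Algorithm 2 gives $B_\ell=M^{-1}+CB_{\ell+1}C^\top$, with $M=\operatorname{diag}(\omega_\ell+V_\ell)$ and $C=W_\ell T_\ell$. By the Woodbury formula,

$$\langle B_\ell^{-1}u,u\rangle=\min_{u'}\ \langle M(u-Cu'),u-Cu'\rangle+\langle B_{\ell+1}^{-1}u',u'\rangle .$$

Induction proves the first claim.

At each node,

$$(\omega+V)(u-Wp)^2=Vu^2+\omega(u-p)^2-\omega mp^2 .$$

Sum this over nodes and levels, and use $\langle V_{\ell+1},u_{\ell+1}^2\rangle=\omega_\ell\langle m_\ell,T_\ell(u_{\ell+1}^2)\rangle$. The result is (3.2). The last terms are nonnegative by Jensen's inequality.

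Finally, $mu=(u-Wp)-W(u-p)$, so $\omega(mu)^2\le2(\omega+V)(u-Wp)^2+2\omega(u-p)^2$. Summing and using (3.2) gives (3.3). ∎

**A choice of coarse functions.** Fix $u=u_0$. Let $U$ be its real trigonometric interpolant on $(\mathbb R/N\mathbb Z)^d$, with frequencies $|\xi|_\infty\le\pi$ and the coefficients of aliased frequencies split equally. Parseval's identity gives $\int|\nabla U|^2\lesssim\|u\|^2$.

Let $U_\ell$ be the part of $U$ with frequencies $|\xi|_\infty\le\pi/h_\ell$. It is constant for $\ell\ge L$. From now on $u_\ell=U_\ell|_{G_\ell}$. Extend $m_\ell$ as a constant on each cell $x+[0,h_\ell)^d$, and set

$$\varepsilon_\ell=h_\ell^2\int|\nabla^2U_\ell|^2,\qquad I_\ell=\int m_\ell|\nabla U_\ell|^2,$$

with $I_\ell=0$ for $\ell\ge L$. Parseval's identity and a geometric sum give

$$\sum_\ell\varepsilon_\ell\lesssim\|u\|^2,\qquad\int|\nabla(U_\ell-U_{\ell+k})|^2\le4^k\varepsilon_\ell,\qquad\int|U_\ell-U_{\ell+1}|^2\lesssim h_\ell^2\varepsilon_\ell.\tag{3.4}$$

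We also use the Plancherel–Pólya inequality. If $\Phi$ has frequencies $|\xi|_\infty\le\pi/h_\ell$, then

$$h_\ell^d\sum_{x\in G_\ell}\ \sup_{|y-x|_\infty\le Rh_\ell}|\Phi(y)|^2\le C_{R,d}\int|\Phi|^2.\tag{3.5}$$

It follows from the embedding $H^d\subset L^\infty$ on each cube and Parseval's identity for the derivatives.

**Lemma 3.4 (consistency).** For this choice, $\Psi\le C_1\big(\langle Au,u\rangle+\sum_\ell I_\ell\big)$, with $C_1=C_1(d)$.

*Proof.* The value $p_\ell(x)$ is an average of $U_{\ell+1}(x+Z)$ over displacements $Z$ that have mean zero and satisfy $|Z|_\infty\le2h_\ell$. With suprema taken over $|y-x|_\infty\le2h_\ell$, Taylor's formula gives

$$|p_\ell(x)-U_{\ell+1}(x)|\lesssim h_\ell^2\sup|\nabla^2U_{\ell+1}|.$$

By (3.4) and (3.5), $\omega_\ell|u_\ell-p_\ell|^2\lesssim\varepsilon_\ell$.

The value of $T_\ell(u_{\ell+1}^2)-p_\ell^2$ at $x$ is the variance of $U_{\ell+1}(x+Z)$. For every $y'$ in the cell of $x$, this variance is

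$$\lesssim h_\ell^2|\nabla U_{\ell+1}(y')|^2+h_\ell^4\sup|\nabla^2U_{\ell+1}|^2.$$

Average over $y'$, multiply by $\omega_\ell m_\ell(x)$, and sum over $x$. Since $m_\ell\le1$, (3.4) and (3.5) bound the result by $C(I_\ell+\varepsilon_\ell)$. Now sum over $\ell$ in (3.2). ∎

Bounding each $I_\ell$ separately by $C\|u\|^2$ would lose a factor $L$. The next lemma avoids that loss. Where $m_\ell$ has a large mean, the Hardy term controls the gradient. Where its mean is small, the recursion (3.1) makes it much larger a fixed number of levels later.

**Lemma 3.5 (absorption).** For every $\eta>0$ there are $k\in\mathbb N$ and $C_\eta$, depending only on $\eta$ and $d$, such that for all $\ell<L$,

$$I_\ell\le\tfrac12I_{\ell+k}+\eta Y_\ell+C_\eta\varepsilon_\ell .$$

The proof is in Section 6.2.

*Proof of Theorem 3.2.* For any $v,q$ on $G_\ell$, the bound $E_\ell\preceq\omega_\ell I$ gives

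$$E_\ell(v)\le E_\ell(q)+2\langle E_\ell q,v-q\rangle+\omega_\ell|v-q|^2\le E_\ell(q)+\omega_\ell|v-S_\ell q|^2.$$

For arbitrary $u_1,\dots,u_L$, take $v=u_\ell$ and $q=P_\ell u_{\ell+1}$. By (1.2),

$$E_\ell(u_\ell)\le E_{\ell+1}(u_{\ell+1})+\omega_\ell|u_\ell-p_\ell|^2.$$

Since $E_L=0$, summation and (3.2) show that $\langle Au_0,u_0\rangle\le\Psi$. Hence $B_0\preceq A^{-1}$.

For the other inequality, take $u_\ell=U_\ell|_{G_\ell}$. Summing Lemma 3.5 and using (3.3) and (3.4), we get

$$\sum_\ell I_\ell\le8\eta\Psi+C_\eta'\|u\|^2.$$

Insert this into Lemma 3.4 with $\eta=1/(16C_1)$. It follows that $\langle B_0^{-1}u,u\rangle\le\Psi\lesssim\langle Au,u\rangle$. ∎

**Remark 3.6 (pre- and post-smoothing).** The theorem also covers a V(1,1) cycle with proximal gradient smoothing and the coarse potentials (3.1). One step from zero gives $y=W_\ell b/\omega_\ell$, with residual $\omega_\ell S_\ell y$. Restrict this residual by $P_\ell^\top$, recurse, prolong by $P_\ell$, and take a second step. The resulting operator satisfies

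$$B_\ell^\sharp=\omega_\ell^{-1}(W_\ell+W_\ell S_\ell W_\ell)+W_\ell T_\ell B_{\ell+1}^\sharp T_\ell^\top W_\ell,\qquad B_L^\sharp=B_L.$$

Since $0\preceq W_\ell S_\ell W_\ell\preceq W_\ell$, induction gives $B_0\preceq B_0^\sharp\preceq2B_0$. Thus $\frac12B_0^\sharp$ satisfies Theorem 3.2 with constant $c/2$.

## 4. A multigrid proximal gradient method with soft restriction

We return to (1.1). Let $g(x)=\sum_ig_i(x_i)$ and $\mathcal T(x)=\operatorname{prox}_{g/\omega_0}(x-\nabla f(x)/\omega_0)$. Fix an integer $q\ge0$.

> **Algorithm 3: one iteration from $x^k$**
>
> (i) Set $y=\mathcal T(x^k)$.
>
> (ii) Set $V_0(i)=\infty$ if $y_i$ is a breakpoint, and $V_0(i)=g_i''(y_i)$ otherwise.
>
> (iii) Choose $s\in\partial F(y)$ and compute $p=-B_0s$.
>
> (iv) Take the largest $\alpha\in\{1,\frac12,\dots,2^{-q},0\}$ with $F(y+\alpha p)\le F(y)$.
>
> (v) Set $x^{k+1}=\mathcal T(y+\alpha p)$.

The matrix $W_0$ annihilates all set-valued coordinates of $\partial F(y)$. As with adaptive restriction, the direction is therefore independent of the choice of $s$.

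**Theorem 4.1 (uniform local rate).** From every starting point, $x^k\to x^*$. If $x^*$ is nondegenerate, then for all sufficiently large $k$,

$$F(x^{k+1})-F(x^*)\le(1-c\mu)\big(F(x^k)-F(x^*)\big),$$

where $c=c(d)$ is the constant of Theorem 3.2.

*Proof.* The function $F$ is closed and convex, and it is strongly convex near $x^*$ on its domain. Hence $x^*$ is the only minimizer and the sublevel sets are compact. After the first iteration, $F(x^k)$ is finite. Steps (iv) and (v) do not increase $F$, and step (i) lowers it by at least $\frac{\omega_0}2|x^k-\mathcal T(x^k)|^2$. Every cluster point is thus a fixed point of $\mathcal T$, so $x^k\to x^*$.

Let $i\in K$. By nondegeneracy, $x_i^*-\nabla_if(x^*)/\omega_0$ lies in the interior of the interval that $\operatorname{prox}_{g_i/\omega_0}$ maps to $x_i^*$. For large $k$ we therefore have $y_i=x_i^*$ on $K$, and no other $y_i$ is a breakpoint.

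On $x^*+X_0$, the function $F$ is $C^2$ near $x^*$. Its Hessian $\mathcal H$ at $x^*$ satisfies $\mu A\preceq\mathcal H\preceq A$, where $A$ is built from $V_0(i)=g_i''(x_i^*)$ off $K$. Let $B_0^*$ be the corresponding cycle. Since $B_0$ depends continuously on the finite entries of $V_0$,

$$y+p-x^*=(I-B_0^*\mathcal H)(y-x^*)+o(|y-x^*|).$$

By Theorem 3.2, the $\mathcal H$-self-adjoint matrix $B_0^*\mathcal H$ has its spectrum on $X_0$ in $[c\mu,1]$. Consequently

$$F(y+p)-F(x^*)\le\big((1-c\mu)^2+o(1)\big)\big(F(y)-F(x^*)\big).$$

The stepsize $\alpha=1$ is eventually accepted, and the claim follows. ∎

## 5. Conclusion

Knowing the active set does not make the masked V-cycle mesh independent. Its worst-case loss is a factor $\log^2N$ in two dimensions and $\sqrt N$ in three. Soft restriction removes this loss with one scalar weight per node, and it needs no regularity of the active set and no bound on the curvature of $g$.

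**Future works.**

- Theorem 4.1 does not bound the number of iterations needed to identify the active set.
- We have not optimized $c(d)$ or run numerical experiments, so the practical contraction factor remains to be measured.
- For $d\ge3$, the best rate attainable with nonminimal zero–one masks is not determined here.

## 6. Appendix

### 6.1. The proof of Lemma 2.5

Write $w=w_0$, where $w_J=D_Jw_J$ and $w_j=D_jP_jw_{j+1}$ for $j<J$. Regard each $w_j$ as a continuous piecewise bilinear function. A node $y\in G_j$ is *masked on level $j\le J$* if $D_j$ vanishes there. In that case $w_{j'}(y)=0$ for all $j'\le j$. We have

$$w_j=w_{j+1}-\sum_{y\text{ masked on level }j}w_{j+1}(y)\lambda_{j,y}.\tag{6.1}$$

On a closed cell of level at least $j$, only the nodes $y$ in that cell contribute to this sum.

Normalize so that $\max_{Q_0}|w|=w(x_0)=1$ at a node $x_0$, and let $\eta=\|w\|$. Then $\int|\nabla w|^2\le\eta^2$. We assume that $\eta$ is below a small absolute constant and derive a contradiction.

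**Step 1: a cell without masks.** On a unit cell in $Q_0$ with corner $x_0$, we have $w\ge1-2\eta>0$. That cell contains no masked node, whereas $Q_0$ contains one. Hence there are closed dyadic cells $x_0\in Q\subset\hat Q\subseteq Q_0$, of levels $j$ and $j+1$, such that $\hat Q$ contains a masked node and $Q$ does not.

By (6.1), $w=w_{j+1}$ on $Q$. The function $w_{j+1}$ is a single bilinear polynomial on $\hat Q$, so equivalence of norms gives $|w_{j+1}-1|\lesssim\eta$ there. We may thus assume that $\frac34\le w_{j+1}\le\frac54$ on $\hat Q$. It follows that all masking in $\hat Q$ occurs on levels at most $j$. It also follows that $0\le w\le w_{j'}\le\frac54$ on $\hat Q$ for all $j'\le j$.

**Step 2: the nearest mask.** Choose coordinates with $Q=[0,h_j]^2$ and $\hat Q=[0,2h_j]^2$. Among the pairs $(y,j')$ with $y\in\hat Q$ masked on level $j'$, choose one that minimizes $s=|y|_\infty-h_{j'}$. Write $h=h_{j'}$. Since $y\notin Q$, we have $s\ge h_j\ge h$.

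The hats of all these pairs vanish on $[0,s]^2$, so $w=w_{j+1}\ge\frac34$ there. Let $R=\{x:|x-y|_\infty\le2h\}$. The set $R\cap[0,s]^2$ contains a square of side $h$.

On the other hand, $w\le w_{j'}\le\frac54(1-\lambda_{j',y})$ on $\hat Q$. Hence $w\le\frac12$ at the points of $\hat Q$ within distance $h/8$ of $y$, which form a set of area at least $h^2/64$. Poincaré's inequality on $R$ now gives $\eta\gtrsim1$, a contradiction. ∎

### 6.2. The proof of Lemma 3.5

Let $\delta\in(0,1)$ and $k$ satisfy $2^{-k}\le\delta/8$. Both are fixed at the end. If $\ell+k\ge L$, then $U_{\ell+k}$ is constant and (3.4) gives $I_\ell\le4^k\varepsilon_\ell$. So assume that $\ell+k<L$.

Put $H=h_{\ell+k}$, and partition the torus into the half-open cells $Q$ of level $\ell+k$. Let $Q^*$ be the concentric cube of side $7H$, with all functions extended periodically. Let $\theta_Q$ be the mean of $m_\ell$ on $Q$, and let $\alpha_Q$ be the affine Taylor polynomial of $U_\ell$ at a corner of $Q$. With $e_Q=\sup_{Q^*}|\nabla^2U_\ell|$, we have

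$$|U_\ell-\alpha_Q|\lesssim H^2e_Q\ \text{ and }\ |\nabla U_\ell-\nabla\alpha_Q|\lesssim He_Q\ \text{ on }Q^*,\qquad\sum_Q|Q|H^2e_Q^2\le C_k\varepsilon_\ell.\tag{6.2}$$

The last bound follows from (3.5). Therefore

$$I_\ell\le2\sum_Q\theta_Q|Q||\nabla\alpha_Q|^2+C_k\varepsilon_\ell.\tag{6.3}$$

**Part 1: cells with $\theta_Q\ge\delta$.** Since $m_\ell\le1$, at least a fraction $\delta/2$ of the level-$\ell$ nodes in $Q$ have $m_\ell\ge\delta/2$.

Suppose that $\nabla\alpha_Q\ne0$, and count nodes along grid lines in the direction of its largest component. The fraction of nodes with $|\alpha_Q|\le\frac\delta{16}H|\nabla\alpha_Q|_\infty$ is at most $\delta/8+2^{-k}\le\delta/4$. So at least a fraction $\delta/4$ of the nodes satisfy $|m_\ell\alpha_Q|\ge\frac{\delta^2}{32}H|\nabla\alpha_Q|_\infty$. This gives

$$\omega_\ell\sum_{G_\ell\cap Q}(m_\ell\alpha_Q)^2\gtrsim\delta^54^k|Q||\nabla\alpha_Q|^2.$$

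Replacing $\alpha_Q$ by $u_\ell$ on the left with the help of (6.2), we obtain

$$\sum_{\theta_Q\ge\delta}\theta_Q|Q||\nabla\alpha_Q|^2\le C\delta^{-5}4^{-k}Y_\ell+C_{k,\delta}\,\varepsilon_\ell,\tag{6.4}$$

where $C$ depends only on $d$.

**Part 2: cells with $\theta_Q<\delta$.** Let $R_j=2^{-d}T_j^\top$ and $\psi(t)=t/(1+t)$. The recursion (3.1) reads

$$m_{j+1}=\psi(4R_jm_j).$$

The matrix $R_j$ is nonnegative with row sums $1$, and it preserves the integrals of piecewise constant extensions.

Set $\zeta_0=m_\ell1_Q$ and $\zeta_{j+1}=R_{\ell+j}\zeta_j$. Then $\int\zeta_j=\theta_Q|Q|$, and $\zeta_k$ is supported in $Q^*$ modulo periods. Moreover,

$$\max\zeta_j\le\min\{1,\theta_Q2^{d(k-j)}\}\le\delta^{1/d}2^{k-j}.$$

Let $s_j=1+\sum_{i=1}^j4^i\max\zeta_i$. We claim that $m_{\ell+j}\ge4^j\zeta_j/s_j$ for $0\le j\le k$. This is clear for $j=0$. Since $\psi$ is increasing, the induction step is

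$$m_{\ell+j+1}\ge\psi\Big(\frac{4^{j+1}\zeta_{j+1}}{s_j}\Big)=\frac{4^{j+1}\zeta_{j+1}}{s_j+4^{j+1}\zeta_{j+1}}\ge\frac{4^{j+1}\zeta_{j+1}}{s_{j+1}}.$$

We have $s_k\le1+2\cdot4^k\delta^{1/d}$. Hence $\zeta_k\le\beta m_{\ell+k}$ with $\beta=4^{-k}+2\delta^{1/d}$, and so

$$\theta_Q|Q|\le\beta\int_{Q^*}m_{\ell+k}.$$

On $Q^*$, (6.2) gives

$$|\nabla\alpha_Q|^2\le3|\nabla U_{\ell+k}|^2+3|\nabla(U_\ell-U_{\ell+k})|^2+CH^2e_Q^2.$$

The cubes $Q^*$ cover the torus $7^d$ times. Using (3.4) and (6.2), we conclude that

$$\sum_{\theta_Q<\delta}\theta_Q|Q||\nabla\alpha_Q|^2\le3\cdot7^d\beta\,I_{\ell+k}+C_k\varepsilon_\ell.\tag{6.5}$$

**Part 3: the constants.** First choose $\delta$ with $12\cdot7^d\delta^{1/d}\le\frac14$. Then choose $k$ with $2^{-k}\le\delta/8$, $6\cdot7^d4^{-k}\le\frac14$ and $2C\delta^{-5}4^{-k}\le\eta$, where $C$ is the constant in (6.4). Substituting (6.4) and (6.5) into (6.3) proves the lemma. ∎

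## References

1. A. Ang, H. De Sterck, S. Vavasis, *MGProx: A nonsmooth multigrid proximal gradient method with adaptive restriction for strongly convex optimization*, arXiv:2302.04077.
2. J. H. Bramble, J. Xu, *Some estimates for a weighted $L^2$ projection*, Math. Comp. 56 (1991).
3. R. Kornhuber, *Monotone multigrid methods for elliptic variational inequalities I*, Numer. Math. 69 (1994).
4. C. Gräser, R. Kornhuber, *Multigrid methods for obstacle problems*, J. Comput. Math. 27 (2009).
5. C. Gräser, O. Sander, *Truncated nonsmooth Newton multigrid methods for block-separable minimization problems*, arXiv:1709.04992.
6. R. Kornhuber, H. Yserentant, *Multilevel methods for elliptic problems on domains not resolved by the coarse grid*, Contemp. Math. 180 (1994).
7. L. Badea, *Global convergence rate of a standard multigrid method for variational inequalities*, IMA J. Numer. Anal. 34 (2014).
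8. J. Park, *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, arXiv:2612.49630.
9. W. Hackbusch, S. Sauter, *Composite finite elements for the approximation of PDEs on domains with complicated micro-structures*, Numer. Math. 75 (1997).
10. T. V. Kolev, J. Xu, Y. Zhu, *Multilevel preconditioners for reaction-diffusion problems with discontinuous coefficients*, arXiv:1411.7092.
11. A. Napov, Y. Notay, *An algebraic multigrid method with guaranteed convergence rate*, SIAM J. Sci. Comput. 34 (2012).
12. J. Xu, L. Zikatanov, *The method of alternating projections and the method of subspace corrections in Hilbert space*, J. Amer. Math. Soc. 15 (2002).
13. D. Cioranescu, F. Murat, *A strange term coming from nowhere*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, 1997.
14. J. H. Bramble, J. E. Pasciak, J. Xu, *Parallel multilevel preconditioners*, Math. Comp. 55 (1990).
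15. P. Vaněk, J. Mandel, M. Brezina, *Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems*, Computing 56 (1996).
16. L. Chen, R. Peng, D. Wang, *$\ell_2$-norm flow diffusion in near-linear time*, arXiv:2105.14629.
17. Y. Chen, J. Xiao, D. Yang, W. Yuan, Y. Zhang, *Capacitary trapping and Brownian escape: a sharp Hardy principle for absorbing media*, arXiv:2608.26663.
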